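# Robustness on one task can transfer to all tasks, at a price

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with regret $\delta$ under all mixtures of local interventions is known to encode an approximate causal model, which can be reused on other tasks. We determine how much accuracy is lost on the way, for the best choice of task, in environments of $n$ binary variables with bounded in-degree. For every unmediated task with at most $2^n$ decisions and at least $n/2$ latent variables, the agent may leave the interventional distributions undetermined by $\Omega(\delta\sqrt{\log\log n})$ in total variation. We construct one yes/no task that determines them to $O(\delta\sqrt{\log\log n})$ in every such environment, with the graph unknown and no genericity assumption. The same factor governs regret on new tasks. It is $\Theta(\sqrt{\log n})$ for predicting a majority vote, $\Theta(\sqrt n)$ for predicting parity, and $\Omega(\sqrt{n/\log n})$ for a random utility function.

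## 1 Introduction

How much does competence at one task tell us about competence at all the others? Richens & Everitt (2024) showed that, for almost all unmediated tasks in which the domain matters, an agent with regret at most $\delta$ under a rich set of distributional shifts determines a causal model of its environment. Each conditional probability is recovered with an error that is linear in $\delta$ as $\delta\to0$. They also showed that an approximate model yields low regret for any other objective over the same variables. Together these results suggest that robustness on a narrow task can produce general competence.

The strength of this conclusion depends on the constant in front of $\delta$. In their analysis it varies with the environment and the task, and has no uniform bound. Even if every conditional probability were known to within $O(\delta)$, adding the errors over $n$ variables would only give regret $O(n\delta)$ on a new task. One might hope that a well-chosen task removes the dependence on $n$. We show that it can almost be removed. For binary environments of bounded in-degree:

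> *There is a yes/no task on which regret $\delta$ under distributional shifts yields regret $O(\delta\sqrt{\log\log n})$ on every other task. No task with at most $2^n$ decisions and at least $n/2$ latent variables achieves a smaller order of growth.*

The lower bound holds even for independent variables. The upper bound holds for all graphs of the given in-degree, all parameters and all $\delta$. Its proof needs an inequality for two causal models that may disagree about the causal order, which we also prove.

The choice of task turns out to matter a great deal. Predicting parity fixes every conditional probability to within $4\delta$, yet loses a factor $\sqrt n$ in transfer. A randomly drawn utility does little better. Predicting a majority vote loses only $\sqrt{\log n}$.

**Outline of paper.** Section 2 defines the transfer constant of a task. Section 3 states and interprets the results. Section 4 discusses consequences and limitations, and Section 5 covers earlier work. All proofs are in the appendices, with the simplest cases in Appendix B.

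## 2 Preliminaries

Logarithms are base 2. The letters $c,C$ denote positive absolute constants, and $n$ is sufficiently large throughout.

### 2.1 Causal models

The environment consists of binary variables $X=(X_1,\dots,X_n)$. A causal Bayesian network (CBN) $M$ is a directed acyclic graph together with mechanisms $p_i(x)=P(X_i=1\mid \mathrm{pa}_i)$. We view $p_i$ as a function of $x\in\{0,1\}^n$ that depends only on the parents of $X_i$. For $1\le d\le n$, let $\mathcal M_d$ be the set of all CBNs on $X$ with in-degree at most $d$.

**Definition 1** (Local interventions; Richens & Everitt, 2024). A *local intervention* $\sigma$ passes the output of each mechanism through one of four maps: identity, NOT, constant 0 or constant 1. The resulting distribution is $P_\sigma$. A variable is *fixed* if its map is constant, and *free* otherwise. A *mixture* draws $\sigma$ at random.

**Definition 2** (Interventional distance). $\Delta(M,M')=\max_\sigma \mathrm{TV}(P_\sigma,P'_\sigma)$, where TV is total variation distance and $\sigma$ ranges over local interventions.

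By convexity, allowing mixtures does not change $\Delta$. Acharya et al. (2018) use the corresponding distance for hard interventions.

### 2.2 Decision tasks

A *task* consists of a finite set of decisions $a$, a known utility $U(a,x)\in[0,1]$, and a set of *inputs*, the variables that the agent observes. The other variables are *latent*. All tasks are unmediated: the decision does not affect $X$. We denote a task by its utility.

*Example:* For $T:\{0,1\}^n\to\{0,1\}$, the *guessing task* $T$ has no inputs, decisions $a\in\{0,1\}$, and utility $1[a=T(x)]$. An engineer who is told how a machine has been modified, and must predict whether it will pass inspection, faces such a task.

### 2.3 Distributional shifts and transfer

A *policy oracle* returns a policy, possibly stochastic, for each mixture of local interventions and each masking of the inputs. It is *$\delta$-robust in $M$* if each of these policies comes within $\delta$ of the best expected utility available with the same inputs in the shifted environment. This is the hypothesis of Richens & Everitt's Theorem 2.

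**Definition 3** (Transfer constant).
$$\Lambda_d(U)=\sup\Big\{\frac{\Delta(M,M')}{\delta}:\ \delta>0,\ M,M'\in\mathcal M_d,\ \text{some oracle for } U \text{ is } \delta\text{-robust in both}\Big\}.$$

This number measures both the accuracy of the agent's implicit model and the cost of changing tasks.

**Proposition 1.** *(a) Given $\delta$ and an oracle for $U$ that is $\delta$-robust in an unknown $M\in\mathcal M_d$, one can select $\hat M$ with $\Delta(M,\hat M)\le\Lambda_d(U)\delta$. Acting optimally for $\hat M$ is $2\Lambda_d(U)\delta$-robust in $M$ for every task.*

*(b) If a procedure converts $\delta$-robust oracles for $U$ into $L\delta$-robust oracles for all guessing tasks, for all $\delta>0$ and all unknown $M\in\mathcal M_d$, then $L\ge\Lambda_d(U)/4$.* Proof in Appendix A.

## 3 The optimal price of transfer

We begin with the limit on what a task can achieve.

**Theorem 1.** *For $1\le d\le n$, every task $U$ with at most $2^n$ decisions and at most $n/2$ inputs satisfies*
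$$\Lambda_d(U)\ \ge\ c\,\max\Big\{\sqrt{\log\log n},\ \sqrt{d/\log 2d}\Big\}.$$
*The first bound is witnessed by environments whose variables are independent.* Proof in Appendix C.

The examples have arbitrarily small $\delta$ and survive small changes in their parameters. The bound therefore cannot be avoided by assuming small regret or by discarding a null set of environments.

Next we show that a binary decision with no inputs comes close to this limit.

**Theorem 2.** *For $1\le d\le cn/\log n$ there is an explicit Boolean function $T_{n,d}$ whose guessing task satisfies*
$$\Lambda_d(T_{n,d})\ \le\ C\sqrt{d\log(d\log n)}.$$
Proof in Appendix E.

The function depends only on $n$ and $d$. It reads a short description of a test from two thirds of the variables and applies that test to the remaining third. An intervention can write the description while leaving the parents of many tested variables undisturbed.

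**Corollary 1.** *Let $\Lambda^*(n,d)$ be the infimum of $\Lambda_d(U)$ over the tasks in Theorem 1. For each fixed $d\ge1$,*
$$\Lambda^*(n,d)=\Theta\big(\sqrt{\log\log n}\big).$$
*For $\log n\le d\le cn/\log n$, it equals $\sqrt d$ up to a factor $O(\sqrt{\log d})$.*

### 3.1 Natural tasks

The task in Theorem 2 is engineered. Familiar tasks have larger transfer constants, which differ widely.

**Theorem 3.** *Fix $d\ge1$. With implied constants depending on $d$:*

1. *Guessing the majority of $X$, for odd $n$, has $\Lambda_d=\Theta(\sqrt{\log n})$.*
2. *Guessing the parity of $X$ has $\Lambda_d=\Theta(\sqrt n)$.*
3. *A task with two decisions, no inputs and independent uniform utilities $U(a,x)\in[0,1]$ has $\Lambda_d=\Omega(\sqrt{n/\log n})$ with probability $1-o(1)$.*

Proof in Appendices B and F.

Our upper bounds pass from errors in mechanisms to errors in distributions. An approximately optimal agent need not determine the direction of weak edges, so two models consistent with it may have no common topological order. The next theorem handles this. For $p,q\in[0,1]$ and $\lambda\in(0,1]$, write
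$$e=|p-q|,\qquad v=\min(p+q,\,2-p-q),\qquad \varphi_\lambda(p,q)=\frac{e^2}{v+e/\lambda},\tag{1}$$
with $\varphi_\lambda=0$ when $e=0$. Then $e\le v\le1$, and $\varphi_\lambda\le\min(\lambda e,e^2/v)$ when $e>0$.

**Theorem 4.** *For any two CBNs on $X$, with arbitrary graphs, and any $\lambda\in(0,1]$,*
$$\Delta(M,M')\ \le\ \lambda+\frac{1088}{\lambda}\max_x\sum_{i}\varphi_\lambda\big(p_i(x),p'_i(x)\big).$$
Proof in Appendix D.

### 3.2 Interpretation

**Agents.** An agent that is $\delta$-robust at guessing $T_{n,d}$ only ever outputs one bit. For fixed $d$, its policy nevertheless determines the probability of every event, under every local intervention, to within $O(\delta\sqrt{\log\log n})$. This includes environments that are deterministic or unfaithful.

**Transfer learning.** Richens & Everitt observe that optimal policies for domain shifts determine optimal policies for task shifts. Proposition 1 and Corollary 1 give the sharp approximate form of this statement for sparse, mostly latent environments. Domain shifts can stand in for task shifts, but the loss grows without bound with the size of the environment.

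**Causal inference.** Entrywise accuracy can be a poor guide to the quality of a model. Parity determines every entry of every mechanism to within $4\delta$, but allows errors of this order in all mechanisms at once. Majority penalises the combined effect of many small errors, and so forces a much better joint distribution.

## 4 Discussion

**Emergent capabilities.** Theorem 2 supports the idea that a narrow objective can force broadly useful knowledge. Theorem 3 qualifies it. Almost every utility suffices at zero regret, but a random one transfers almost a factor $\sqrt n$ worse than the best one.

**Evaluating agents.** A benchmark meant to certify a world model should aggregate evidence from many mechanisms. Among the tasks in Theorem 1, majority is already within a factor $O(\sqrt{\log n/\log\log n})$ of optimal for fixed in-degree.

**Limitations.** We treat binary variables and worst-case regret over all mixtures of local interventions. The constants are large, and we do not claim that $\hat M$ can be found efficiently. For growing $d$ our bounds differ by logarithmic factors, and Theorem 2 does not cover $d>cn/\log n$. Finally, Theorem 1 needs a restriction on the inputs: an agent that observes all variables but one can have a bounded transfer constant (Appendix G).

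## 5 Related work

The closest work is Richens & Everitt (2024). We use their framework and their device of mixing a shift with a hard intervention to reach an indifference point. Ceriscioli & Mohan (2025) extend recovery from optimal policy oracles to mediated tasks. Richens et al. (2025), Cifuentes (2026) and Nayebi (2026) bound the error in transition or test probabilities for agents that are competent on families of goals. Bellot et al. (2025) bound what behaviour in some domains implies about behaviour in others. We know of no earlier result that optimises over the task or determines how the error of the whole model scales with the number of variables.

Learning from a single output under interventions is studied for probabilistic circuits by Angluin et al. (2009), whose function injection queries are local interventions. Whether a restricted family of tests controls a stronger distance has been studied for generative models (Bai et al., 2019). In our setting, all tests must arise from one function by intervening on the variables under test.

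Daskalakis & Pan (2017) prove Hellinger subadditivity for Bayesian networks with a common factorisation. Acharya et al. (2018) prove an interventional version, which requires the union of the two graphs to be acyclic. Theorem 4 compares mechanisms without that requirement. Its first step is a total variation analogue of the Hellinger chain rule of Jayram (2009). For product distributions, total variation has been characterised up to constants by Smirnov (2026) and Avital et al. (2026), and we claim no novelty for that case of Theorem 4.

We also borrow three standard tools: small-bias sets (Naor & Naor, 1993; Alon et al., 1992), hiding bits in block parities (Anderson & Petitcolas, 1998), and Maurey's sampling argument (Pisier, 1981).

## 6 Conclusion

For binary environments of bounded in-degree with at least half of their variables latent, we have found the best rate at which robustness on one task, with at most $2^n$ decisions, converts into a causal model and into competence on other tasks. Regret must be inflated by a factor of order $\sqrt{\log\log n}$, and a single yes/no task achieves this. Majority, parity and random utilities all fall short of it.

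## A Preliminaries

For a task without inputs, define
$$\rho=\rho(M,M')=\max_{a,\sigma}\big|\mathbb E_\sigma U(a,X)-\mathbb E'_\sigma U(a,X)\big|.$$
The *gap* of a Boolean function $f$ under $\sigma$ is $|P_\sigma(f=1)-P'_\sigma(f=1)|$. For a guessing task $T$, $\rho$ is the largest gap of $T$.

**Lemma 1.** *(i) An optimal oracle for $M$ is $2\rho$-robust in $M'$. (ii) If $T$ is non-constant and an oracle for guessing $T$ is $\delta$-robust in both models, then $\rho\le4\delta$.*

*Proof.* (i) Under every mixture, the value of each policy differs between the models by at most $\rho$.

(ii) Fix $\sigma$, and let $t,t'$ be the two probabilities of $T=1$. Mix $\sigma$, with weight $q$, with a hard intervention that forces $T=0$ if $t+t'\ge1$ and $T=1$ otherwise. For some $q\in[1/2,1]$ the two probabilities become $\frac12\pm\frac q2|t-t'|$. Each decision then loses $q|t-t'|$ in one of the models. The two regrets of any policy sum to this amount, so $q|t-t'|\le2\delta$. ∎

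*Proof of Proposition 1.* (a) Select any $\hat M\in\mathcal M_d$ in which the oracle is $\delta$-robust. One exists, since $M$ qualifies. The distance bound is Definition 3. The value of any policy for any task differs between $M$ and $\hat M$ by at most $\Delta(M,\hat M)$, which gives the regret bound.

(b) Let $M,M'$ share a $\delta$-robust oracle, with $\Delta(M,M')>0$. Let $T$ indicate an event attaining this distance. The procedure returns the same oracle for $T$ in both models, so Lemma 1(ii) gives $\Delta(M,M')\le4L\delta$. ∎

All our lower bounds use small perturbations. Let $M\in\mathcal M_d$ have mechanisms in $(0,1)$. Let $M_t$ have mechanisms $p_i+tb_i$, where $b_i$ depends only on the parents of $X_i$. The *score* is $S=\frac{d}{dt}\log P_t(X)|_{t=0}$. The *slopes* are the derivatives at $t=0$ of $\mathbb E_\sigma U(a,X)$ in $M_t$, one for each pair $(a,\sigma)$.

**Lemma 2.** *If all slopes have absolute value at most $\kappa>0$, then $\Lambda_d(U)\ge\mathbb E|S|/(4\kappa)$.*

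*Proof.* As $t\downarrow0$, we have $\Delta(M,M_t)\ge t\,\mathbb E|S|/2-O(t^2)$ and $\rho(M,M_t)\le\kappa t+O(t^2)$. Apply Lemma 1(i). ∎

The slopes and $\mathbb E|S|$ are continuous in the mechanisms of $M$. Hence, up to a factor 2, the same bound is witnessed by every model in a neighbourhood of $M$ on the same graph.

If $S$ is a sum of independent centred variables bounded by 1, and $\mathbb ES^2\ge1$, then $\mathbb ES^4\le\mathbb ES^2+3(\mathbb ES^2)^2\le4(\mathbb ES^2)^2$. Hölder's inequality gives
$$\mathbb E|S|\ \ge\ (\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ \ge\ \tfrac12\sqrt{\mathbb ES^2}.\tag{2}$$

## B Simplified proof: the lower bounds in Theorem 3

Take independent fair coins and put $Z_i=2X_i-1$. Perturb them by $b_i=\beta_i/2$, for constants $\beta_i\in[0,1]$. The score is $\sum_i\beta_iZ_i$. Each slope has the form $\sum_{i\text{ free}}\pm\beta_i\,\mathbb E_\sigma[U(a,X)Z_i]$. Let $k$ be the number of free variables.

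**Parity.** Take $\beta_i=1$, so that $\mathbb E|S|\ge\sqrt n/2$ by (2). A slope vanishes unless $k=1$, and is then at most 1 in absolute value. Lemma 2 gives $\Lambda_d\ge\sqrt n/8$.

**Majority.** Take $\beta_i=i^{-1/2}$, so that $\mathbb E|S|\ge\frac12\sqrt{\ln n}$. A free variable is pivotal with probability at most $k^{-1/2}$. Each slope is therefore at most $k^{-1/2}\sum_{i\le k}i^{-1/2}\le2$ in absolute value, and $\Lambda_d\ge\sqrt{\ln n}/16$.

**Random utility.** Take $\beta_i=1$. By Cauchy–Schwarz, each slope is at most $\sqrt k$ in absolute value. It is also a linear combination of independent utilities whose coefficients sum to zero and whose squared coefficients sum to $k2^{-k}$. By Hoeffding's inequality, its absolute value exceeds $\sqrt{nk2^{-k}}$ with probability at most $2e^{-2n}$. There are $2\cdot4^n$ slopes. So with probability $1-o(1)$, each is at most $\min(\sqrt k,\sqrt{nk2^{-k}})\le\sqrt{\log n}$ in absolute value. Then $\Lambda_d\ge\frac18\sqrt{n/\log n}$. ∎

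Informally, majority loses because it cannot weight variables unequally. A better task lets the intervention choose the weights. But an intervention carries only two bits per variable, while choosing among $\log n$ scales takes $\log\log n$ bits per variable. The next appendix makes this obstruction precise.

## C Proof of Theorem 1

**Removing the inputs.** Make every input an isolated fair coin. Let $h\ge n/2$ be the number of latent variables. Treat each pair of a decision and an input value as one decision. This gives a task without inputs on $h$ variables, with at most $2^{3n/2}\le8^h$ decisions.

Under a local intervention, the inputs are independent of the latent variables, and their law does not depend on the latent mechanisms. When those mechanisms change, the value of any policy for the original task therefore changes by at most the $\rho$ of the new task. The same holds for mixtures by averaging, so Lemmas 1(i) and 2 carry over.

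Replacing $(n,d)$ by $(h,\min(d,h))$ affects only constants. We may thus assume that there are no inputs and at most $8^n$ decisions. There are then at most $2^{5n}$ pairs $(a,\sigma)$.

### C.1 The bound $\sqrt{\log\log n}$

Put $R=\lfloor(\log n)/10\rfloor$ and $\alpha=(\log R)^{-1/2}$. For $s\in\{1,\dots,R\}^n$, take independent variables with
$$p_i=4^{s_i}/n,\qquad b_i=2^{s_i}/n.$$
Note that $p_i\le n^{-4/5}$. The score is $\sum_i b_i(X_i-p_i)/(p_i(1-p_i))$. Its terms are bounded by 1 and its variance is at least $\sum_i b_i^2/p_i=1$. So $\mathbb E|S|\ge1/2$ for every $s$. We will choose $s$ to make all slopes small.

Since there are no edges, $\mathbb E_\sigma U(a,X)=\mathbb EF(X)$ for the function $F(x)=U(a,\sigma(x))$. Let $\mathcal F$ be the set of these functions, so $|\mathcal F|\le2^{5n}$. Write $D_iF(x)=F(x|_{x_i=1})-F(x|_{x_i=0})$, and set
$$g_i=\mathbb ED_iF(X),\qquad z_i=2^{s_i}|g_i|.$$
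The slope of $F$ is $\sum_ib_ig_i$, which is at most $\frac1n\sum_iz_i$ in absolute value. Bessel's inequality gives $\sum_ip_i(1-p_i)g_i^2\le\operatorname{Var}F\le1/4$. Hence
$$\frac1n\sum_i z_i^2\le\frac12.\tag{3}$$

**Step 1: a net that does not depend on $s$.** Let $m=\lceil\sqrt n\rceil$. Consider lists $x^1,\dots,x^m\in\{0,1\}^n$ containing at most $4n^{0.7}$ ones in total. There are at most $(mn+1)^{4n^{0.7}}\le2^n$ such lists. Let $\mathcal N$ consist of the vectors $\big(\frac1m\sum_jD_iF(x^j)\big)_{i\le n}$, over all such lists and all $F\in\mathcal F$. Then $|\mathcal N|\le2^{6n}$.

For every $F$ and $s$, some $\tilde g\in\mathcal N$ satisfies $\|\tilde g-g\|_\infty\le n^{-1/5}$. To see this, sample the list independently from the model. The expected number of ones is at most $2n^{0.7}$, so the list qualifies with probability at least $1/2$. By Hoeffding's inequality, the approximation fails with probability at most $2n\exp(-n^{0.1}/2)<1/2$.

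**Step 2: choosing the scales.** Say that $\tilde g$ *matches* coordinate $i$ if $2^{s_i}|\tilde g_i|\in[\alpha/2,2/\alpha]$. For a given $\tilde g_i$, this holds for at most $3+\log\log R\le\sqrt R$ values of $s_i$.

Draw $s$ uniformly. A fixed $\tilde g$ matches at least $16n/\log R$ coordinates with probability at most $2^nR^{-8n/\log R}=2^{-7n}$. By a union bound, we can fix $s$ such that every $\tilde g\in\mathcal N$ matches fewer than $16\alpha^2n$ coordinates.

**Step 3: bounding the slopes.** Fix $F$ and its approximation $\tilde g$. Since $2^Rn^{-1/5}\le\alpha/2$, every coordinate with $\alpha<z_i<1/\alpha$ is matched. By (3) and Cauchy–Schwarz, these coordinates contribute at most $\sqrt8\,\alpha$ to $\frac1n\sum_i z_i$. Coordinates with $z_i\le\alpha$ contribute at most $\alpha$. Those with $z_i\ge1/\alpha$ satisfy $z_i\le\alpha z_i^2$ and contribute at most $\alpha/2$.

All slopes are thus at most $5\alpha$ in absolute value. Lemma 2 gives $\Lambda_d\ge\sqrt{\log R}/40$.

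### C.2 The bound $\sqrt{d/\log 2d}$

Form $m=\lfloor n/d\rfloor$ disjoint blocks of $d$ variables, each carrying a complete acyclic graph. Any remaining variables are isolated and unperturbed. Let all $p_i=1/2$. Within the blocks let $b_i=\epsilon_i(\mathrm{pa}_i)/2$, for signs $\epsilon_i(u)$ to be chosen. With $Z_i=2X_i-1$, the score $\sum_i\epsilon_i(\mathrm{Pa}_i)Z_i$ is a sum of $md$ independent fair signs. So $\mathbb E|S|\ge\sqrt{md}/2$.

Fix $(a,\sigma)$. At $t=0$, $P_\sigma$ is uniform on a subcube. The slope is
$$\sum_{i}\pm\,\mathbb E_\sigma\big[U(a,X)\,\epsilon_i(\mathrm{Pa}_i)Z_i\big],$$
summed over the free variables in the blocks. Call such a variable *early* if it has fewer than $\log d$ free parents. Each block has at most $\log 2d$ early variables. The functions $\epsilon_i(\mathrm{Pa}_i)Z_i$ are orthonormal, so the early terms total at most $\sqrt{m\log2d}$ in absolute value.

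The other terms total $\sum_{i,u}\epsilon_i(u)c_{i,u}$, where $c_{i,u}=\pm\mathbb E_\sigma[U(a,X)Z_i1(\mathrm{Pa}_i=u)]$ does not depend on the signs $\epsilon$. The functions $Z_i1(\mathrm{Pa}_i=u)$ are orthogonal, with squared norms at most $1/d$. Bessel's inequality gives $\sum c_{i,u}^2\le1/d$.

For independent random signs, this total exceeds $3\sqrt{n/d}$ in absolute value with probability at most $2e^{-9n/2}$. A union bound over the $2^{5n}$ pairs gives signs for which it never does. Since $n/d\le2m$, all slopes are then at most $6\sqrt{m\log2d}$ in absolute value. Lemma 2 gives $\Lambda_d\ge\frac1{48}\sqrt{d/\log2d}$. ∎

## D Proof of Theorem 4

Write $\varphi=\varphi_\lambda$. A local intervention leaves each pair $(p_i,p_i')$ unchanged, complements both entries, or makes them equal. None of these increases $\varphi$, so it suffices to bound $\mathrm{TV}(P,P')$. By continuity we may assume that all mechanisms take values in $(0,1)$.

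In the notation of (1), $u=\min(p,1-p)$ satisfies
$$u\le v\le2u+e.\tag{4}$$
We will also use
$$\varphi(p,q)\le8\big(\varphi(p,r)+\varphi(r,q)\big).\tag{5}$$
To prove (5), assume by symmetry that $e'=|p-r|\ge e/2>0$. By (4), $v(p,r)\le2v+e'$. Hence
$$\varphi(p,r)\ge\frac{e'^2}{2v+2e'/\lambda}\ge\frac{e^2/4}{2v+e/\lambda}\ge\frac{\varphi(p,q)}8.$$

**Step 1: models with a common order.** Suppose that $M^0$ and $M$ share a topological order. We claim that
$$\mathrm{TV}(P^0,P)\le\frac\lambda2+\frac{64}\lambda\,\mathbb E^0\sum_i\varphi\big(p_i^0(X),p_i(X)\big).\tag{6}$$
Define, for $L\ge0$,
$$\psi(L)=\begin{cases}1-L+\lambda/2,&L\le1,\\ (1+\lambda-L)^2/(2\lambda),&1\le L\le1+\lambda,\\ 0,&L\ge1+\lambda.\end{cases}$$
Then $(1-L)_+\le\psi(L)\le3/2$. The derivative $\psi'$ lies in $[-1,0]$ and is $1/\lambda$-Lipschitz. For $\xi\ge-1$,
$$\psi(L(1+\xi))-\psi(L)-L\psi'(L)\xi\le8\min(|\xi|,\xi^2/\lambda).\tag{7}$$
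Indeed, for $L\le4$ the left side is at most $\min(L|\xi|,L^2\xi^2/(2\lambda))$. For $L>4$ it vanishes unless $\xi<-1/2$, and is then at most $3/2$.

Let $L_i$ be the likelihood ratio of $P$ to $P^0$ on the first $i$ variables of the common order, and write $L_i=L_{i-1}(1+\xi_i)$. Given the earlier variables, $\xi_i$ has mean zero under $P^0$. With $e,v,u$ computed from $(p_i^0,p_i)$, the conditional mean of $\min(|\xi_i|,\xi_i^2/\lambda)$ is at most
$$2\min\Big(e,\frac{e^2}{\lambda u}\Big)\le\frac{4e^2}{e+\lambda u}\le\frac{8e^2}{e+\lambda v}=\frac8\lambda\varphi(p_i^0,p_i),$$
where we used (4). Now sum the expectations of (7) over $i$. Since $\psi(L_0)=\lambda/2$ and $\mathrm{TV}(P^0,P)=\mathbb E^0(1-L_n)_+$, we obtain (6).

**Step 2: an intermediate model.** Let $<$ and $\prec$ be topological orders for $M$ and $M'$. Put $A_i=\{j:j<i\}$ and $B_i=\{j:j\prec i\}$. We construct $M^0$ with parent sets $A_i\cap B_i$, so that both orders are topological for it.

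Define its mechanisms in the order $<$. When we reach $i$, the law of $X_{A_i}$ under $P^0$ is already defined. For each parent value $z$, let $p_i^0(z)$ minimise
$$r\mapsto\mathbb E^0\big[\varphi(r,p_i(X))\mid X_{A_i\cap B_i}=z\big]$$
over the finitely many values $r$ taken by $p_i'$.

In the completed model, $A_i$ and $B_i$ are each closed under taking parents. The law on their union is therefore a function of $x_{A_i}$ times a function of $x_{B_i}$. It follows that $p_i(X)$ and $p_i'(X)$ are conditionally independent given $X_{A_i\cap B_i}$. Averaging over the value $r=p'_i(X)$ and using minimality gives
$$\mathbb E^0\varphi(p_i^0,p_i)\le\mathbb E^0\varphi(p_i',p_i).$$
By (5), also $\mathbb E^0\varphi(p_i^0,p_i')\le16\,\mathbb E^0\varphi(p_i,p_i')$.

Apply (6) to $(M^0,M)$ and to $(M^0,M')$, and add the results. The constant is $64\cdot17=1088$, and the expectation is at most the maximum over $x$. ∎

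## E Proof of Theorem 2

### E.1 Two kinds of test

**Lemma 3.** *Let $Y_i$ be independent bits with means $q_i$ in one model and $q_i'\ge q_i$ in another. Define $e_i,v_i$ by (1). Suppose that $w_i\in[0,1]$, $\sum w_i^2v_i\le1$ and $\mu=\sum w_ie_i\le1$. Then for some $\theta$, the test $1[\sum w_iY_i>\theta]$ has gap at least $\mu/11$.*

*Proof.* Let $m=\sum w_iq_i$, and let $g$ clip its argument to $[m-4,m+4]$. Raise the means from $q_i$ to $q_i'$ one at a time. Step $i$ increases $\mathbb Eg(\sum w_jY_j)$ by $e_i\,\mathbb E[g(W+w_i)-g(W)]$, where $W=\sum_{j\ne i}w_jY_j$.

The mean of $W$ is within 1 of $m$, and its variance is at most 1 by (4). So $|W-m|\le3$ with probability at least $3/4$, and on that event the bracket equals $w_i$. The bracket is never negative, so the total increase is at least $3\mu/4$. Since $g(y)=m-4+\int_{m-4}^{m+4}1[y>\theta]\,d\theta$, some $\theta$ gives a gap of at least $3\mu/32\ge\mu/11$. ∎

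We also use the following result of Alon et al. (1992). For $\varepsilon\in(0,1)$ there is an explicit list $\mathcal S$ of $O(n^2/\varepsilon^2)$ subsets of $\{1,\dots,n\}$ such that
$$\Big|\frac1{|\mathcal S|}\sum_{B\in\mathcal S}(-1)^{\sum_{i\in B}y_i}\Big|\le\varepsilon\quad\text{for every nonzero }y\in\{0,1\}^n.\tag{8}$$
We take $\varepsilon=n^{-2}$.

### E.2 The task

Let $K=\lceil C_0\,d\log(d\log n)\rceil$ for a large constant $C_0$, and let $k=\lceil n/K\rceil$. Divide the variables into three groups of nearly equal size. A *test on a group* $G$ is one of the following:

- the parity of the variables in $B\cap G$, for some $B\in\mathcal S$;
- a threshold function $1[\sum_{i\in G}w_ix_i>\theta]$ with at most $k$ nonzero weights, each in $\{2^{-j}:0\le j\le\lceil\log n\rceil\}$.

For given weights there are $O(n^2)$ distinct threshold functions. So the number of bits needed to name a group and a test on it is at most
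$$k\log(3n/k)+k\log(\log n+2)+O(\log n)=O\Big(\frac nK\log(K\log n)+\log n\Big).$$
If $C_0$ is large enough and $d\le cn/\log n$, this is at most $b=\lfloor n/(16d)\rfloor$. Fix a naming of the tests by $b$-bit words.

In each group, choose $b$ disjoint blocks of $4d$ variables. The *word* of the group is its list of $b$ block parities. If at least two groups have the same word, and that word names a test $f$, set $T_{n,d}(x)=f(x)$. Otherwise set $T_{n,d}(x)=0$. This function is non-constant, since $x\mapsto x_i$ is a test.

Fix $M,M'\in\mathcal M_d$, and let $\rho$ be the largest gap of $T_{n,d}$.

**Lemma 4.** *For every $x\in\{0,1\}^n$ and all masses $m_i\ge0$, there are a group $G$ and a set $I_0\subseteq G$, with $\sum_{I_0}m_i\ge\frac16\sum_im_i$, such that the following holds. Under any local intervention that fixes all variables outside $I_0$ to their values in $x$, every test on $G$ has gap at most $\rho$.*

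*Proof.* Choose $G$ to carry at least a third of the mass. In each block of the other two groups, reserve one variable uniformly at random. Let $I_0$ consist of the variables in $G$ that have no reserved parent in either model. A variable has at most $2d$ parents in the two models together, and each is reserved with probability at most $1/(4d)$. So for some choice, $I_0$ carries at least half the mass of $G$.

Given an intervention as in the statement and a test $f$ on $G$, change the constants at the reserved variables so that both other groups spell the name of $f$. This leaves the law of $X_G$ unchanged in each model. It also makes $T_{n,d}=f$ with certainty. ∎

### E.3 Bounding the distance

By Lemma 1(ii), it suffices to prove $\Delta(M,M')=O(\sqrt K\rho)$. Fix $x$, and compute $e_i,v_i$ from $(p_i(x),p_i'(x))$.

**Step 1: single mechanisms.** Apply Lemma 4 with all mass on $i$. Leave only $X_i$ free and use the test $X_i$. This gives $e_i\le\rho$, for every $i$ and $x$. Since $\varphi_\lambda\le\lambda e$, letting $\lambda\to0$ in Theorem 4 yields the crude bound
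$$\Delta(M,M')\le1088\,n\rho.\tag{9}$$
Put $\eta=100\rho$. We may assume $0<\eta\le1$. Define
$$J=\{i:e_i>\eta v_i\},\qquad J'=\{i:\eta v_i/n<e_i\le\eta v_i\}.$$

**Step 2: $\sum_Je_i\le6\eta$.** Suppose not. Lemma 4, with masses $e_i$ on $J$ and zero elsewhere, gives $I_0$ with $\sum_{I_0\cap J}e_i>\eta$.

For $i\in I_0\cap J$, let $q_i,q_i'$ be the probabilities that $X_i\ne x_i$ when its parents agree with $x$. Apply identity or NOT to $X_i$, whichever makes $q_i+q_i'=v_i$. Exchanging the models if necessary, the indices with $q_i'>q_i$ carry mass more than $\eta/2$. Since each $e_i\le\rho$, some subset $I$ of them has $\sum_Ie_i\in[\eta/4,\eta/2]$. Then $\sum_Iv_i\le1/2$.

Let $\sigma$ use these maps on $I$ and fix every other variable to its value in $x$. Telescoping gives
$$P_\sigma(X=x)-P'_\sigma(X=x)=\prod_I(1-q_i)-\prod_I(1-q_i')\ge\Big(1-\sum_Iv_i\Big)\sum_Ie_i\ge\frac\eta8.$$

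On the other hand, (8) shows that $1[X=x]$ is uniformly within $\varepsilon$ of the average of $(-1)^{\sum_{i\in B}(X_i\oplus x_i)}$ over $B\in\mathcal S$. Under $\sigma$, each of these functions equals $\pm(1-2f)$ for a parity test $f$ on $G$. By Lemma 4 and (9), the difference above is at most $2\rho+2\varepsilon\Delta(M,M')\le3\rho$. This contradicts $\eta=100\rho$.

**Step 3: $\sum_{J'}e_i^2/v_i\le6K\eta^2$.** For $i\in J'$ put $h_i=e_i^2/v_i$, so that $h_i\le\eta^2$. Apply Lemma 4 with these masses.

The union of the two graphs has at most $2dm$ edges within any $m$ vertices. It can therefore be properly coloured with $4d+1$ colours. Split $I_0\cap J'$ into monochromatic pieces of size at most $k$. This needs at most $4d+1+n/k\le2K$ pieces, so it suffices to show that each piece has mass less than $\eta^2/2$.

Otherwise some piece contains a set $I$ with $\sum_Ih_i\in[\eta^2/2,\eta^2]$. Fix all other variables to their values in $x$. The variables in $I$ are then independent in both models, with means $p_i(x)$ and $p_i'(x)$. Apply NOT wherever $p_i(x)>p_i'(x)$.

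Let $w_i$ be $e_i/(\eta v_i)\in(1/n,1]$, rounded down to a power of two. Then
$$\sum_Iw_i^2v_i\le1,\qquad\frac\eta4\le\sum_Iw_ie_i\le\eta.$$
Lemma 3 gives a threshold test on $G$ with gap at least $\eta/44>\rho$. This contradicts Lemma 4.

**Step 4: combining the bounds.** Each index outside $J\cup J'$ has $\varphi_\lambda\le\eta^2/n^2$. Hence, for every $x$,
$$\sum_i\varphi_\lambda\big(p_i(x),p_i'(x)\big)\le6\lambda\eta+(6K+1)\eta^2.$$
Take $\lambda=\eta\sqrt K$. If $\lambda>1$, then $\Delta(M,M')\le\lambda$ trivially. Otherwise the sum is at most $13\lambda^2$, and Theorem 4 gives $\Delta(M,M')=O(\lambda)=O(\sqrt K\rho)$. ∎

## F Proof of the upper bounds in Theorem 3

We keep the notation of Appendix E.3, with $\rho$ now the largest gap of majority or parity. It suffices to treat $0<\eta\le1$, once we have shown that $e_i\le\rho$.

**Majority.** We first replace Lemma 4. Reserve a uniformly random set of $(n+1)/2$ variables. Let $I_0$ consist of the unreserved variables with no reserved parent in either model. For $n$ large in terms of $d$, each variable lies in $I_0$ with probability at least $3^{-2d-1}$. So for any masses, some choice of $I_0$ carries at least this fraction of the total.

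Consider an intervention that fixes all variables outside $I_0$ to their values in $x$. Changing the reserved constants leaves the law of the other variables unchanged. It can turn majority into any threshold on the number of unreserved ones. Hence every threshold on the number of ones among the free variables has gap at most $\rho$. In particular $e_i\le\rho$.

Use masses $e_i$ on $J$. If a colour class of $I_0\cap J$ had mass above $\eta/2$, it would contain a set $I$ with $\sum_Ie_i\in[\eta/4,\eta/2]$ and $\sum_Iv_i\le1/2$. Leave only $I$ free, oriented as in Step 3. Lemma 3 with unit weights would give a gap of at least $\eta/44>\rho$. So $\sum_Je_i=O_d(\eta)$.

Now use masses $h_i$ on $J'$. Split $I_0\cap J'$ by colour and by the value of $w_i$, which gives $O_d(\log n)$ pieces. Weights within a piece are equal, so the argument of Step 3 bounds its mass by $\eta^2/2$. Thus $\sum_{J'}h_i=O_d(\eta^2\log n)$. Step 4 with $\lambda=\eta\sqrt{\log n}$ gives $\Delta=O_d(\rho\sqrt{\log n})$.

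**Parity.** Under every local intervention, the parity of the free variables has gap at most $\rho$. In particular $e_i\le\rho$.

Suppose that a colour class of $J$ has $\sum e_i>\eta/2$. Apply NOT where needed so that the two means satisfy $q_i+q_i'=v_i$. As in Step 2, the class contains a set $I$ on which $q_i'-q_i$ has constant sign, with $\sum_Ie_i\in[\eta/8,\eta/4]$ and $\sum_Iv_i\le1/4$. With all other variables fixed to their values in $x$, the gap of parity is
$$\tfrac12\Big|\prod_I(1-2q_i)-\prod_I(1-2q_i')\Big|\ge\Big(1-2\sum_Iv_i\Big)\sum_Ie_i\ge\frac\eta{16}>\rho,$$
a contradiction. So $\sum_Je_i=O(d\eta)$. Every index outside $J$ has $\varphi_\lambda\le\eta^2$. Step 4 with $\lambda=\eta\sqrt n$ gives $\Delta=O_d(\rho\sqrt n)$.

In both cases Lemma 1(ii) completes the proof. ∎

## G Agents that observe almost everything

**Proposition 2.** *The task of guessing $X_n$ from inputs $X_1,\dots,X_{n-1}$, with utility $1[a=x_n]$, has $\Lambda_d\le20$ for every $d$.*

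*Proof.* Let $M,M'$ share a $\delta$-robust oracle, and fix $\sigma$. For an input value $o$, put $F(o)=P_\sigma(o,1)-P_\sigma(o,0)$, and define $F'$ likewise.

The distribution $(P_\sigma+P'_\sigma)/2$, with its last bit flipped, is a mixture of hard interventions. Mix it equally with $\sigma$. The unnormalised advantage of guessing 1 at $o$ is then $(F(o)-F'(o))/4$ in $M$, and its negative in $M'$. The two regrets sum to $\|F-F'\|_1/4$, so $\|F-F'\|_1\le8\delta$.

Write $P_\sigma(o,1)=p(o)H_1(o)$ and $P_\sigma(o,0)=(1-p(o))H_0(o)$. Here $p$ is the shifted mechanism of $X_n$, and $H_y$ is the product of the other factors at $x_n=y$. Applying the previous bound with $X_n$ fixed to $y$ gives $\|H_y-H_y'\|_1\le8\delta$. The identity
$$F-F'=(p-p')(H_0+H_1)+p'(H_1-H_1')-(1-p')(H_0-H_0')$$
then gives $\|(p-p')(H_0+H_1)\|_1\le24\delta$. Hence $\|P_\sigma-P'_\sigma\|_1\le24\delta+16\delta$, and $\Delta(M,M')\le20\delta$. ∎
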